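# A sharp step-size threshold for an inertial-type resolvent iteration, with an application to Hammerstein integral inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a superposition operator on $L^2(\Omega)$ generated by scalar maximal monotone graphs with $|f(\omega,s)|\le a(\omega)+b|s|$. We apply the inertial step of Bello, Omojola and Yahaya to the inclusion $w\in u+Fu$, with $b<1$ and parameters fixed in advance, and study the least normalized worst-case error of the $n$th iterate.

For step sizes at most $1$, this error is exactly $1/(n+1)$, and inertia gains nothing. Without inertia, longer steps gain nothing either. With inertia, any bound $\Lambda>1$ on the step sizes permits an error $O(e^{-cn^{1/4}})$, and any bound $\Lambda>2$ permits $O(e^{-c\sqrt n})$. For unrestricted steps and $b=0$, the optimal error is $e^{-\Theta(n)}$.

For solvable inclusions $w\in u+KFu$ with $K$ bounded, linear, self-adjoint and nonnegative, and with any $b$, we obtain an explicit algorithm with error $O(1/n)$ after $n$ applications of $K$ and $O(n\log^2n)$ evaluations of $F$. No deterministic algorithm has a better worst-case order in the number of applications of $K$.

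**Keywords:** Hammerstein integral inclusion; Superposition operator; Inertial algorithm; Lower bound

## 1 Introduction

Let $\Omega$ be a $\sigma$-finite measure space and $H=L^2(\Omega)$. A Hammerstein integral inclusion asks for a function $u$ such that

$$u(\omega)+\int_\Omega\kappa(\omega,\omega')v(\omega')\,d\omega'=w(\omega),\qquad v(\omega)\in f(\omega,u(\omega)).$$

Throughout, each $f(\omega,\cdot)$ is a maximal monotone graph with domain $\mathbb R$ whose resolvent is measurable in $\omega$, and

$$|\xi|\le a(\omega)+b|s|\quad\text{for all }\xi\in f(\omega,s),\tag{1.1}$$

where $a\in H$ and $b\ge0$. The graphs may have jumps and flat pieces. The superposition operator $Fu=\{v\in H:v(\omega)\in f(\omega,u(\omega))\text{ a.e.}\}$ is bounded and maximal monotone. If $K$ denotes the integral operator, the problem becomes

$$w\in u+KFu.\tag{1.2}$$

Chidume and Zegeye [6] treated Hammerstein equations by a coupled iteration in $H\times H$, and Minjibir and Mohammed [13] carried this approach over to inclusions. For $w=0$ and bounded maximal monotone $F$ and $K$, Bello, Omojola and Yahaya [4] proposed the inertial version

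$$\begin{cases}h_k=u_{k-1}+c_k(u_{k-2}-u_{k-1}),\qquad p_k=v_{k-1}+c_k(v_{k-2}-v_{k-1}),\\ u_k=h_k-\lambda_k(\xi_k-p_k)-\lambda_k\theta_kh_k,\qquad \xi_k\in Fh_k,\\ v_k=p_k-\lambda_k(\zeta_k+h_k)-\lambda_k\theta_kp_k,\qquad \zeta_k\in Kp_k,\end{cases}\tag{1.3}$$

with $c_k\in[0,1)$ and $\lambda_k,\theta_k\in(0,1)$. Their convergence theorem gives no rate. The inertial term in (1.3) points backward, so $h_k$ lies between the last two iterates. In their experiments, $K$ is always a multiple of the identity. They find (1.3) faster than earlier algorithms, yet in their finite-dimensional example the best value of $c_k$ seems to be zero.

This raises the question of how much a backward inertial term can achieve. To isolate it, we take $K=I$ and keep the $u$-iteration of (1.3), with $p_k=w$ and $\theta_k=1$:

$$h_k=u_{k-1}+c_k(u_{k-2}-u_{k-1}),\qquad u_k=h_k-\lambda_k(h_k+\xi_k-w),\quad\xi_k\in Fh_k.\tag{1.4}$$

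The case $c_k=0$ is classical.

**Theorem 1.1** (Bruck [5]) *Let $F$ be a monotone operator with open domain in a Hilbert space, and let $w\in u^*+Fu^*$. If $u_0$ is close enough to $u^*$ and $\sigma$ is large enough, then (1.4) with $c_k=0$ and $\lambda_k=(k+\sigma)^{-1}$ satisfies $\|u_n-u^*\|=O(n^{-1/2})$ for every section of $F$.*

For general monotone operators, the examples of Nemirovsky and Yudin [14] show that this order is optimal. For superposition operators, the same type of iteration has order $1/n$. This reflects the first-order accuracy of Euler's method under componentwise monotonicity (see [12]).

Faster methods have required more information or more structure. Geometrically decreasing steps converge linearly under a condition-number assumption [9], and Jung and Oh [11] give a linearly convergent subgradient method in one dimension. Altschuler and Parrilo [1] accelerate gradient descent on smooth strongly convex functions that are separable in an unknown basis. Backward inertia, under the name negative momentum, is known to help in smooth games [8, 17].

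Our main result, Theorem 3.1, concerns (1.4) with $b<1$ and parameters fixed in advance. If $\lambda_k\le1$, then $c_k=0$ is exactly optimal, with normalized error $1/(n+1)$. If $c_k=0$, no step sizes improve on this. But if inertia is combined with steps that exceed $1$ by an arbitrarily small fixed amount, the error of the final iterate can be made to decay faster than every power of $n$. We know of no earlier method with preassigned coefficients that improves on the order $1/n$ for this class.

Section 4 gives a lower bound for (1.3) itself when $\lambda_k(1+\theta_k)\le1$. Section 5 treats (1.2) for self-adjoint nonnegative $K$ and determines the optimal rate up to a logarithmic factor.

If pointwise comparisons are allowed, $w\in u+Fu$ can be solved by bisection at each $\omega$. Our algorithms, like (1.3), only evaluate the operators and form fixed linear combinations. They therefore also apply when $F$ is a superposition operator in an unknown unitary representation, where pointwise bisection is unavailable (see Corollary 3.3).

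## 2 Preliminaries

In Sections 2 and 3 we assume $0\le b<1$. Iteration (1.4) acts separately at each $\omega$, so we begin with a normalized scalar problem.

**Definition 2.1** Let $\mathcal G_b$ be the set of maximal monotone graphs $g$ with domain $\mathbb R$ such that $0\in g(0)$ and $|\xi|\le1+b|t|$ for all $\xi\in g(t)$. A *schedule* of length $n$ is a list of $n$ pairs $(c_k,\lambda_k)\in[0,1]\times[0,\infty)$. A *run* of the schedule is a sequence with $t_{-1}=t_0\in[-1,1]$ and

$$h_k=(1-c_k)t_{k-1}+c_kt_{k-2},\qquad t_k=(1-\lambda_k)h_k-\lambda_k\xi_k,\quad\xi_k\in g(h_k).\tag{2.1}$$

The *error* of the schedule is the supremum of $|t_n|$ over all $g\in\mathcal G_b$ and all runs. We write $E_n(\Lambda,b)$ for the infimum of the errors of schedules with all $\lambda_k\le\Lambda$. We write $E_n^0(\Lambda,b)$ for the same infimum with all $c_k=0$.

The pair $(0,0)$ repeats the current iterate, so $E_n$ is nonincreasing in $n$.

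**Lemma 2.2** *Let $u^*=(I+F)^{-1}w$. Then $|w-u^*|\le a+b|w|$ a.e. If a schedule of length $n$ has error at most $\varepsilon$, then (1.4), started at $u_{-1}=u_0=w$, satisfies*

$$|u_n-u^*|\le3\varepsilon(a+b|w|)\quad\text{a.e.}$$

*Proof* Fix $\omega$ and put $v^*=w-u^*$. For $\xi\in f(\omega,w)$, monotonicity gives $(\xi-v^*)v^*\ge0$. Hence $|v^*|\le|\xi|\le a+b|w|$.

For any $A>3(a+b|w|)$, it follows that the graph $g(t)=(f(\omega,u^*+At)-v^*)/A$ belongs to $\mathcal G_b$. The sequence $t_k=(u_k-u^*)/A$ is a run for $g$, so $|u_n-u^*|\le\varepsilon A$. □

Fix $g\in\mathcal G_b$ and put $P_\lambda t=(1-\lambda)t-\lambda g(t)$. Since $t\xi\ge0$ for $\xi\in g(t)$,

$$\beta\ge1,\ t\ne0,\ s\in P_\beta t\quad\Longrightarrow\quad st\le0\ \text{ and }\ |s|\ge(\beta-1)|t|.\tag{2.2}$$

Next, let $\beta\ge\alpha>1$, $s\in P_\beta t$ and $s'\in P_\alpha t'$. Then

$$t>\max\{t',0\}\quad\Longrightarrow\quad s\le\tfrac\alpha\beta s<\min\{s',0\}.\tag{2.3}$$

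Indeed, the corresponding selections satisfy $\xi\ge\max\{\xi',0\}$, and $\frac\alpha\beta s\le-(\alpha-1)t-\alpha\xi$. We also refer to the version with all signs reversed as (2.3).

**Definition 2.3** A *move* with parameters $\beta_1,\dots,\beta_m$ and weight $\gamma\in(0,1]$ takes $x$ to $x'=(1-\gamma)x+\gamma y$, where $y\in P_{\beta_m}\cdots P_{\beta_1}x$. We call $y$ its *target*.

Moves have the form of Schu's modified Mann steps [16]. A single backward inertial term is enough to carry them out.

**Lemma 2.4** *A move with $m$ parameters is realized by $2m$ steps of (2.1), with step sizes in $\{0,\beta_1,\dots,\beta_m\}$. If $xy\le0$, then at least one of the following holds:*

(a) $|x'|\le\gamma|y|$;

(b) *$x'$ lies strictly between $0$ and $x$, and $|x'|=|x|-\gamma(|x|+|y|)$.*

*Proof* Use the pair $(0,\beta_1)$, and then the pairs $(1,0),(1,\beta_i)$ for $i=2,\dots,m$. The iterates are $x,y_1,x,y_2,\dots,x,y_m$, where $y_0=x$ and $y_i\in P_{\beta_i}y_{i-1}$. The pair $(1-\gamma,0)$ now gives $x'$. Finally, (b) holds if $xx'>0$, and (a) holds otherwise. □

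**Definition 2.5** A *$\beta$-trap* is a bounded open interval $T\ni0$ such that $P_\beta t\subset T$ for all $t\in T$. Its *radius* is $r(T)=\sup_{t\in T}|t|$.

By convexity, a $\beta$-trap is a $\lambda$-trap for $0\le\lambda\le\beta$. Thus a move with parameters at most $\beta$ that starts in $T$ stays in $T$, and so does its target.

Choose $\eta\in(0,\frac12]$ so small that $\rho:=2\eta+(1+2\eta)b<1$, and put $R=2/(1-\rho)$. Then

$$|s|\le\rho|t|+2\qquad(s\in P_\beta t,\ 1\le\beta\le1+2\eta),\tag{2.4}$$

so $(-R,R)$ is a $(1+2\eta)$-trap. By (2.2), every $(1+\eta)$-trap $T$ satisfies

$$(-\eta\,r(T),\ \eta\,r(T))\subset T.\tag{2.5}$$

Thus the two sides of a trap have comparable lengths. This is the property that fails for step size $1$.

**Lemma 2.6** *Let $1+\eta\le\alpha<\beta\le1+2\eta$, $0<\varepsilon\le|y_0|<R$ and $(\beta/\alpha)^l\varepsilon\ge R$. Suppose that $y_i\in P_\beta y_{i-1}$ for $1\le i\le2l+1$. Then there is an $\alpha$-trap $T$ with*

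$$y_0\in\overline T\qquad\text{and}\qquad|y_0|+|y_{2l+1}|\ge\eta\,r(T).$$

*Proof* By symmetry, let $y_0>0$. The $y_i$ are nonzero, alternate in sign and lie in $(-R,R)$. Hence there is a least $i<l$ with $y_{2i+2}\le(\beta/\alpha)y_{2i}$. Put $T=(y_{2i+1},y_{2i})$. For $t\in T$ and $s\in P_\alpha t$, (2.3) gives

$$y_{2i+1}<s<\tfrac\alpha\beta y_{2i+2}\le y_{2i}.$$

So $T$ is an $\alpha$-trap. The minimality of $i$ gives $y_0\le y_{2i}$, so $y_0\in\overline T$.

If $i=0$, then $y_0\notin T$. If $i\ge1$, then $y_2>y_0$, and repeated use of (2.3) gives $y_1>y_3>\dots>y_{2l+1}$, so $y_{2l+1}\notin T$. In both cases (2.5) gives the stated inequality. □

## 3 Main theorem

**Theorem 3.1** *Let $0\le b<1$ and $n\ge1$. Below, $C$ depends only on $\Lambda$ and $b$.*

(i) *$E_n(\Lambda,b)=\frac1{n+1}$ for $\frac12\le\Lambda\le1$, and $E_n^0(\Lambda,b)=\frac1{n+1}$ for $\frac12\le\Lambda\le\infty$.*

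(ii) *If $\Lambda>1$, then $E_n(\Lambda,b)\le C\exp(-n^{1/4}/C)$.*

(iii) *If $\Lambda>2$, then $E_n(\Lambda,b)\le C\exp(-n^{1/2}/C)$.*

(iv) $2^{-n-1}\le E_n(\infty,0)\le(3/4)^{\lfloor(n-1)/12\rfloor}$.

*Proof* **Part (i).** Take $c_k=0$ and $\lambda_k=1/(k+1)$. If $0<t_{k-1}\le1/k$, then $0\le\xi_k\le1+bt_{k-1}$, and therefore

$$-\lambda_k\le(1-\lambda_k-b\lambda_k)t_{k-1}-\lambda_k\le t_k\le(1-\lambda_k)t_{k-1}\le\lambda_k.$$

The case $t_{k-1}<0$ is symmetric, and $t_{k-1}=0$ gives $|t_k|\le\lambda_k$ directly. By induction, $|t_n|\le1/(n+1)$.

For the lower bounds, fix a schedule and write

$$t_n=\pi_0t_0-\sum_{k=1}^n\pi_k\xi_k.$$

The coefficients depend only on the schedule, and induction in (2.1) shows that $\sum_{k=0}^n\pi_k=1$. Let $Y$ be the Heaviside graph, equal to $0$ for $t<0$, to $[0,1]$ at $t=0$ and to $1$ for $t>0$. Consider the following candidates for runs.

- Run $0$ has $g=0$ and $t_0=-1$.
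- For $1\le k\le n$, run $k$ has $g=Y$, $t_0=0$, $\xi_k=1$ and $\xi_j=0$ for $j\ne k$.

In run $k\ge1$ we have $h_1=\dots=h_k=0$. It is therefore a valid run provided that $h_j\le0$ for all $j>k$.

If all $\lambda_j\le1$, every step is a convex combination, so all these runs are valid. Their errors $\pi_0,\dots,\pi_n$ sum to $1$.

Now suppose that all $c_k=0$, and that $j$ is the last index with $\lambda_j>1$. The runs $k\ge j$ are valid, and their errors sum to

$$\sum_{k\ge j}\lambda_k\prod_{i>k}(1-\lambda_i)=1+(\lambda_j-1)\prod_{i>j}(1-\lambda_i)\ge1.$$

In either case some run has error at least $1/(n+1)$.

**Part (ii).** Choose $\eta$ as in Section 2, with $1+2\eta\le\Lambda$. Fix $\varepsilon\in(0,1)$, put $\gamma_k=(1+\eta)^{-k}$, and let $M$ be the least integer with $(R+1)\gamma_M\le\varepsilon$. Note that

$$\gamma_{k-1}-\eta\gamma_k=\gamma_k.\tag{3.1}$$

Moves with weights $\gamma_k$ act like bisection, as long as the distance to the target stays comparable with the largest earlier target. We secure this by increasing the step size slowly. Put

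$$\beta_k=1+\eta+\frac{k\eta}M\quad(0\le k\le M),\qquad l=2M^2.$$

Bernoulli's inequality gives

$$(\beta_k/\beta_{k-1})^l\ge\Bigl(1+\frac\eta{2M}\Bigr)^{2M^2}\ge(1+\eta)^M\ge R/\varepsilon.\tag{3.2}$$

Fix an integer $p$ with $(1-\eta/2)^p\le\eta/2$. A *round* consists of $p$ preliminary steps with the pair $(0,\eta/2)$, followed by $M$ moves. The $k$th move has weight $\gamma_k$ and $2l+1$ parameters, all equal to $\beta_k$. All iterates stay in $(-R,R)$. By (2.2), the alternative in Lemma 2.4 applies to every move.

Let $S(r)$ be the union of $[-\varepsilon,\varepsilon]$ and all $(1+\eta)$-traps of radius at most $r$. It is an interval containing $0$.

*Claim.* If $r\ge2\varepsilon/\eta$, then a round that starts in $S(r)$ ends in $S(r/2)$.

We first find an iterate $z$ of the round, no later than the end of the preliminary steps, such that

$$|z|\le\eta r/2.\tag{3.3}$$

If the round starts in $[-\varepsilon,\varepsilon]$, take its starting point. Otherwise it starts in a trap of radius at most $r$. This is also a $1$-trap, so $|g|\le r$ on it. Each preliminary step $t\mapsto t'$ then satisfies $|t'|\le\max\{(1-\eta/2)|t|,\eta r/2\}$, and we take for $z$ the result of the last one.

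Let $x_0$ be the iterate after the preliminary steps. Let $x_k$ and $y_k$ be the result and the target of the $k$th move. Put $J=S(r/2)$ and $D_k=\max\{|x_0|,|y_1|,\dots,|y_k|\}$. We prove by induction that

$$x_k\in J\qquad\text{or}\qquad|x_k|\le\gamma_kD_k.\tag{3.4}$$

This holds for $k=0$, and it holds after any move in case (a). It also holds in case (b) if $x_{k-1}\in\overline J$, because then $x_k\in J$.

It remains to consider case (b) with $x_{k-1}\notin\overline J$. Here $\varepsilon<|x_{k-1}|\le\gamma_{k-1}D_{k-1}$. By (3.2) and Lemma 2.6, there is a $\beta_{k-1}$-trap $T$ with

$$x_{k-1}\in\overline T,\qquad|x_{k-1}|+|y_k|\ge\eta\,r(T).$$

Since $x_{k-1}\notin\overline J$, we have $r(T)>r/2$. Hence $z\in T$, by (2.5) and (3.3). All step sizes used between $z$ and $x_{k-1}$ are at most $\beta_{k-1}$. Consequently $x_0,y_1,\dots,y_{k-1}\in T$, and $D_{k-1}\le r(T)$. Using (3.1), we get

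$$|x_k|\le\gamma_{k-1}D_{k-1}-\gamma_k\eta D_{k-1}=\gamma_kD_{k-1}.$$

This proves (3.4). Since $\gamma_MD_M\le\varepsilon$, it follows that $x_M\in J$, which is the claim.

Initially, $t_0\in(-R,R)\subset S(R)$. After $O(M)$ rounds the iterate lies in $S(r)$ for some $r<2\varepsilon/\eta$, so its modulus is at most $2\varepsilon/\eta$. Each round has $O(M^3)$ steps, and $M=O(\log(2/\varepsilon))$. This proves (ii).

**Part (iii).** We may assume $\Lambda\le3$. Keep $\eta$, $\gamma_k$ and $M$ as above, and put $\beta=1+\eta$. Choose an even integer $q$ with $(\Lambda-1)^{q-1}\ge4$. Let $m$ be the least positive odd integer with $\rho^m5^{2qM}(R+2)\le1$. Put $n_0=0$ and $n_k=q(M+k)$ for $1\le k\le M$.

Starting from $x_{-1}=t_0$, perform moves $k=0,\dots,M$. Move $k$ has weight $\gamma_k$. Its parameters are $n_k$ copies of $\Lambda$ followed by $m$ copies of $\beta$. Denote its target by $y_k$ and its result by $x_k$. The number of parameters is odd, so $x_{k-1}y_k\le0$.

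For $s\in P_\Lambda t$ we have $|s|+1\le5(|t|+1)$. Together with (2.4) and the choice of $m$, this gives $|x_k|,|y_k|\le R+1$ by induction.

Let $0\le j<k$ and write $n_k-n_j=iq$. We claim that

$$4^i|x_{k-1}|>|x_{j-1}|\quad\Longrightarrow\quad|y_k|\ge\eta|y_j|.\tag{3.5}$$

We may assume $y_j<0$, so that $x_{j-1}\ge0$. Consider the points reached in move $k$ after $iq-1$ and after $iq$ applications of $P_\Lambda$. By (2.2), they have opposite signs and moduli at least $4^i|x_{k-1}|$. So one of them exceeds $x_{j-1}$.

- If it is the second point, the remaining parameters are those of move $j$. Repeated use of (2.3) gives $y_k<y_j$.
- If it is the first point, extend move $j$ by one more point $y'\in P_\beta y_j$. The remaining parameters of move $k$ dominate those of the extended move term by term. Now (2.3) and (2.2) give $y_k>y'\ge\eta|y_j|$.

This proves (3.5).

Put $D_k=\max_{0\le j\le k}|y_j|$. We show by induction that

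$$|x_k|\le\max\{\varepsilon,\gamma_kD_k\}.\tag{3.6}$$

For $k=0$ we have $x_0=y_0$. For $k\ge1$, only case (b) with $|x_{k-1}|>\varepsilon$ needs proof. Choose $j<k$ with $|y_j|=D_{k-1}$. If $|y_k|\ge\eta|y_j|$, then (3.1) gives (3.6).

Otherwise the hypothesis of (3.5) fails. This excludes $j=0$, because $4^M\varepsilon\ge1\ge|x_{-1}|$. Hence $i=k-j$, and

$$|x_k|\le|x_{k-1}|\le4^{j-k}\max\{\varepsilon,\gamma_{j-1}D_{j-1}\}\le\max\{\varepsilon,\gamma_kD_k\}.$$

Thus (3.6) holds, and $|x_M|\le\varepsilon$. Since $m=O(M)$, the schedule has $O(M^2)$ steps. This proves (iii).

**Part (iv).** Now $|g|\le1$. Let $M\ge0$ be an integer, and put

$$\varepsilon=(3/4)^M,\qquad\gamma_k=\tfrac13(3/4)^k,\qquad s_0=1,\qquad\mu_k=1+s_{k-1}/\varepsilon,\qquad s_k=4\mu_k+2.$$

Let $G_k=\max\{|\xi|:\xi\in g(t),\ |t|\le s_k\}$. These numbers are nondecreasing and at most $1$.

One step with the pair $(0,1)$ gives a point $x_0$ with $|x_0|\le G_0$. For $k=1,\dots,M$, obtain $x_k$ from $x_{k-1}$ by two moves of weight $\gamma_k$, with parameters $(\mu_k,2,1)$ and $(\mu_k,1,2)$. Call their targets $y$ and $y'$.

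A move of this kind that starts in $[-3,3]$ evaluates $g$ only in $[-s_k,s_k]$. Hence $|y|,|y'|\le3G_k$, and by induction all moves start in $[-3,3]$.

Suppose that a move starts at $x>0$, and let $z\in P_{\mu_k}x$ be its first point. Then $z\le-s_{k-1}x/\varepsilon$.

- In the first move, $y\in-g(z')$ for some $z'\ge|z|$. In particular, $y\le0$.
- In the second move, $y'\in-B-2g(B)$ for some $B\in-g(z)$, and $B\ge0$. We have $g(B)\subset[0,\infty)$; when $B=0$, this follows from $0\in g(z)$ and $z<0$. Thus $y'\le-B$.

The case $x<0$ is symmetric. So Lemma 2.4 applies to both moves. Moreover, if both start on the same side of $0$ and outside $[-\varepsilon,\varepsilon]$, their targets dominate in modulus values of $g$ taken beyond opposite ends of $[-s_{k-1},s_{k-1}]$. In that case

$$|y|+|y'|\ge G_{k-1}.\tag{3.7}$$

We show that $|x_k|\le L_k:=\max\{\varepsilon,3\gamma_kG_k\}$. This holds for $k=0$. Both moves preserve $[-L_k,L_k]$, and a move in case (a) ends in this interval. We may therefore assume that both moves are in case (b) and start outside $[-\varepsilon,\varepsilon]$. Then (3.7) gives

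$$|x_k|\le(3\gamma_{k-1}-\gamma_k)G_{k-1}=3\gamma_kG_{k-1}\le L_k.$$

Hence $|x_M|\le(3/4)^M$ after $12M+1$ steps.

The lower bound is the usual counting argument. For $\sigma\in[0,1]$, take $g=Y-\sigma$ and $t_0=\sigma$, and let the selections of $Y$ take only the values $0$ and $1$. Since $\sum\pi_k=1$, the number $t_n-\sigma$ depends only on these $n$ bits. It therefore takes at most $2^n$ values, and $|t_n|\ge2^{-n-1}$ for some $\sigma$. This completes the proof. □

**Corollary 3.2** *Let (1.1) hold with $b<1$, and let $\Lambda>1$ and $0<\varepsilon\le\frac12$. There is a schedule depending only on $\varepsilon,\Lambda,b$, with $\lambda_k\le\Lambda$ and length $n=O(\log^4(1/\varepsilon))$, such that (1.4), started at $w$, satisfies*

$$|u_n-(I+F)^{-1}w|\le3\varepsilon(a+b|w|)\quad\text{a.e.}$$

*for every choice of selections. Length $O(\log^2(1/\varepsilon))$ suffices if $\Lambda>2$. Length $O(\log(1/\varepsilon))$ suffices if $\Lambda=\infty$ and $b=0$.*

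*Proof* Combine Theorem 3.1 with Lemma 2.2. □

**Corollary 3.3** *Let $\phi(x)=\sum_{i=1}^d\phi_i((Ux)_i)$ be convex and $G$-Lipschitz on $\mathbb R^d$, where $U$ is orthogonal. Suppose that $\phi$ has a minimizer of norm at most $D$, and let $0<\varepsilon\le GD/2$. Apply (1.4) with $F=(D^2/\varepsilon)\partial\phi$ and $u_{-1}=u_0=w=0$. There is a schedule of length $n=O(\log(GD/\varepsilon))$, independent of $d$, $U$ and the $\phi_i$, for which $\phi(u_n)-\min\phi\le\varepsilon$.*

*Proof* The iteration commutes with $U$. In the coordinates $Ux$, the operator $F$ is a superposition operator with $b=0$ and $\|a\|\le GD^2/\varepsilon$. The solution $u^*$ minimizes $\phi+\varepsilon\|\cdot\|^2/(2D^2)$, so $\phi(u^*)\le\min\phi+\varepsilon/2$. By Lemma 2.2, a schedule with error at most $\varepsilon^2/(6G^2D^2)$ gives $G\|u_n-u^*\|\le\varepsilon/2$. Theorem 3.1(iv) supplies such a schedule. □

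Without separability, the optimal dimension-free number of subgradients has order $(GD/\varepsilon)^2$ (see [7, 14, 18]).

*Remark 1* The lower bounds in (i) persist when the parameters are chosen adaptively, for instance by line search. Place the $n+1$ runs on equal subintervals of $(0,1)$, with $w=0$, $f=-1$ on the first subinterval and $f=Y$ on the others. At the jump of $Y$, select $1$ on the subinterval of run $k$ at step $k$, and select $0$ otherwise. This single instance gives $\|u_n-u^*\|\ge1/(n+1)$ for every schedule covered by (i). For $\lambda_k\le1$, the proof also allows $h_k$ to be any convex combination of earlier iterates.

*Remark 2* The endpoint values $c_k=1$ and $\lambda_k=0$ are not essential. Take a convergent sequence of schedules of length $n$, with one run for each. The runs are bounded, so a subsequence converges. The limiting pairs $(h_k,\xi_k)$, together with $(0,0)$, form a monotone set satisfying the growth bound. The polygonal line through them, continued horizontally, belongs to $\mathcal G_b$. Hence the error is upper semicontinuous in the schedule, and $E_n(\Lambda,b)$ is unchanged if we require $0<c_k<1$ and $0<\lambda_k<\Lambda$.

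## 4 Comparison with the coupled algorithm

The argument for Theorem 3.1(i) also applies to (1.3). We use $K=2I$, as in Example 2 of [4].

**Theorem 4.1** *Let $H=\mathbb R$ and $K=2I$, and start (1.3) from zero. Let $c_k\in[0,1]$ and $\lambda_k,\theta_k\ge0$ be fixed in advance, with $\lambda_k(1+\theta_k)\le1$. For every $n$, there are a maximal monotone $F$ with values in $[0,1]$ and selections $\xi_k$ such that the solution $u^*$ of $0\in u+KFu$ satisfies*

$$|u_n-u^*|\ge\frac2{n+1}.$$

*Proof* Put $s_k=u_k+v_k$, $\sigma_k=h_k+p_k=(1-c_k)s_{k-1}+c_ks_{k-2}$ and $d_k=1-\lambda_k(1+\theta_k)\ge0$. Then (1.3) reads

$$s_k=d_k\sigma_k-\lambda_k\xi_k,\qquad u_k=d_kh_k+\lambda_k\sigma_k-\lambda_k\xi_k.$$

Thus each $u_k$ and $h_k$ is a combination of the $-\xi_j$ with nonnegative coefficients. Write $u_n=-\sum_{k=1}^n\pi_k\xi_k$.

For $F=Y$ we have $u^*=0$. The selections $\xi_k=1$ and $\xi_j=0$ for $j\ne k$ are valid and give error $\pi_k$. For $F\equiv1$ we have $u^*=-2$, and the error is $|2-\sum_k\pi_k|$. These $n+1$ errors sum to at least $2$. □

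## 5 Symmetric kernels: an algorithm and an example

We now allow any $b\ge0$. Let $K$ be bounded, linear, self-adjoint and nonnegative. After rescaling, we may assume

$$0\le K\le I,\qquad\|a\|+\|w\|\le1.\tag{5.1}$$

Inclusion (1.2) has at most one solution. Indeed, if $u+Kv=u'+Kv'=w$ with $v\in Fu$ and $v'\in Fu'$, then $\langle K(v-v'),v-v'\rangle\le0$. Hence $K(v-v')=0$ and $u=u'$.

With exact resolvents of $F$, accelerated dual methods are known to give the order $1/n$ (see [3]). Corollary 3.2 removes the need for resolvents. The outer iteration below is that of Auslender and Teboulle [2].

**Theorem 5.1** *Assume (1.1) and (5.1), and suppose that (1.2) has a solution $u^*$. For every $n\ge2$, there is an algorithm that applies $K$ at most $n$ times, evaluates $F$ at most $Cn\log^2n$ times, and returns $\hat u$ with*

$$\|\hat u-u^*\|\le C/n.$$

*Its only other operations are linear combinations whose coefficients depend only on $n$ and $b$. The constant $C$ depends only on $b$. If $b=0$, then $Cn\log n$ evaluations of $F$ suffice.*

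*Proof* Put $\tau_k=2/(k+2+4b)$, so that $\tau_k\le1$ and $\tau_kb\le\frac12$. Starting from $z_0=v_0=0$, compute for $0\le k<n$

$$\begin{cases}y_k=(1-\tau_k)v_k+\tau_kz_k,\qquad q_k=\tau_kz_k+w-Ky_k,\\ z_{k+1}=(q_k-r_k)/\tau_k,\qquad v_{k+1}=(1-\tau_k)v_k+\tau_kz_{k+1}.\end{cases}$$

Here $r_k$ is the approximation to $\bar r_k=(I+\tau_kF)^{-1}q_k$ given by Corollary 3.2, with a tolerance $\varepsilon$ chosen below. We use a schedule for $\mathcal G_{1/2}$ with $\Lambda=3$, or one for $\mathcal G_0$ with $\Lambda=\infty$ if $b=0$. The output is $\hat u=w-Kv_n$. Since $y_0=0$, this uses $n$ applications of $K$.

Let $v^*\in Fu^*$ satisfy $u^*+Kv^*=w$. For $\xi\in Fw$, monotonicity gives

$$\|Kv^*\|^2\le\langle Kv^*,v^*\rangle\le\langle Kv^*,\xi\rangle.$$

Hence $\|u^*\|\le C$, and then $\|v^*\|\le C$ by (1.1).

Put $\bar z_{k+1}=(q_k-\bar r_k)/\tau_k\in F\bar r_k$ and $e_k=z_{k+1}-\bar z_{k+1}$. Lemma 2.2, applied to $\tau_kF$, gives

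$$\|\bar z_{k+1}\|\le1+b\|q_k\|,\qquad\|e_k\|\le3\varepsilon(1+b\|q_k\|).\tag{5.2}$$

Since $\langle\bar r_k-u^*,\bar z_{k+1}-v^*\rangle\ge0$ and $r_k=\bar r_k-\tau_ke_k$, we have

$$\langle r_k-u^*,z_{k+1}-v^*\rangle\ge-\delta_k,\qquad\delta_k:=\|e_k\|\bigl(\|\bar r_k-u^*\|+\|z_{k+1}-v^*\|\bigr).\tag{5.3}$$

Note that $r_k-u^*=\tau_k(z_k-z_{k+1})-K(y_k-v^*)$.

Let $Q(v)=\frac12\langle K(v-v^*),v-v^*\rangle$. Expand $Q$ at $y_k$, use $K\le I$ and convexity, and then apply (5.3). This gives

$$\begin{aligned}Q(v_{k+1})&\le(1-\tau_k)Q(v_k)+\tau_k\langle K(y_k-v^*),z_{k+1}-v^*\rangle+\tfrac12\tau_k^2\|z_{k+1}-z_k\|^2\\&\le(1-\tau_k)Q(v_k)+\tfrac12\tau_k^2\bigl(\|z_k-v^*\|^2-\|z_{k+1}-v^*\|^2\bigr)+\tau_k\delta_k.\end{aligned}$$

Put $\Phi_k=(1-\tau_k)\tau_k^{-2}Q(v_k)+\frac12\|z_k-v^*\|^2$. Since $(1-\tau_{k+1})\tau_{k+1}^{-2}\le\tau_k^{-2}$, we obtain

$$\Phi_{k+1}\le\Phi_k+\delta_k/\tau_k,\qquad\Phi_0\le C.$$

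Suppose that $\Phi_j\le\Phi_0+1$ for all $j\le k$. Then $z_0,\dots,z_k$ have norms at most $C$, and hence so do $v_k$, $y_k$ and $q_k$. By (5.2), $\delta_k\le C\varepsilon$.

Choose $\varepsilon=\varepsilon_0/n^2$, with $\varepsilon_0$ small and depending only on $b$. Then $C\varepsilon\sum_{k<n}\tau_k^{-1}\le1$, so $\Phi_n\le\Phi_0+1$ by induction. Finally, $(1-\tau_n)\tau_n^{-2}\ge n^2/4$, and therefore

$$\|\hat u-u^*\|^2=\|K(v_n-v^*)\|^2\le2Q(v_n)\le C/n^2.$$

Corollary 3.2 gives the stated number of evaluations of $F$. □

The following example shows that the order $1/n$ is optimal, even for algorithms that may use pointwise operations. It adapts the tridiagonal constructions of [14, 15] so that the graph $f$ is fixed and known.

**Theorem 5.2** *Let $\Omega=(0,1)$. Let $f(\omega,s)=\partial|s|$ for $\omega<\frac12$, and $f(\omega,s)=0$ otherwise. Consider any deterministic algorithm that knows $f$ and $w$ and accesses $K$ through $n\ge1$ applications. There are $w$ and a self-adjoint finite-rank integral operator $K$ satisfying (5.1) such that (1.2) has a solution $u^*$ and the output satisfies*

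$$\|\hat u-u^*\|\ge\frac1{20n}.$$

*Proof* Let $m=2n$. Divide $(0,\frac12)$ into equal intervals $A_1,\dots,A_m$, and $(\frac12,1)$ into equal intervals $B_1,\dots,B_m$. Let $e_i$ and $d_i$ be supported on $A_i$ and $B_i$, respectively, and take only the values $\pm\sqrt{2m}$ there. These functions are orthonormal for any sign patterns. Take $e_1\ge0$ and $e_{m+1}=0$, and put

$$\varphi_i=e_i-e_{i+1}+d_i,\qquad Kv=\frac15\sum_{i=1}^m\langle v,\varphi_i\rangle\varphi_i,\qquad\alpha=(2m^3)^{-1/2},\qquad w=\frac\alpha5e_1.$$

The Gram matrix of the $\varphi_i$ has absolute row sums at most $5$. Thus (5.1) holds with $a=\mathbf 1_{(0,1/2)}$.

The function $v^*=\alpha\sum_i(m+1-i)e_i$ satisfies $|v^*|\le1$ and $\langle v^*,\varphi_i\rangle=\alpha$ for all $i$. Hence

$$u^*:=w-Kv^*=-\frac\alpha5\sum_{i=1}^md_i.$$

Since $u^*=0$ on $(0,\frac12)$ and $v^*=0$ on $(\frac12,1)$, we have $v^*\in Fu^*$. So $u^*$ is the solution.

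We choose the signs while the algorithm runs. By the Hobby–Rice theorem [10], any finite family of integrable functions on an interval is orthogonal to some step function with values $\pm1$. When the $j$th query $q_j$ arrives, choose $e_{j+1}$ and $d_j$ orthogonal to $q_1,\dots,q_j$, and return $\frac15\sum_{i\le j}\langle q_j,\varphi_i\rangle\varphi_i$. After the last query, choose the remaining functions orthogonal to all queries. Then $\langle q_j,\varphi_i\rangle=0$ for $i>j$, so each answer equals $Kq_j$.

Replacing $d_i$ by $-d_i$ for all $i>n$ changes neither $w$ nor any answer. It moves $u^*$ by $2\alpha\sqrt n/5=1/(10n)$. For one of these two instances, the error is at least $1/(20n)$. □

## 6 Conclusion

For scalar superposition operators satisfying (1.1), we have shown the following.

1. For (1.4) with $b<1$ and step sizes at most $1$, the choice $c_k=0$ is optimal in the worst case. This agrees with the numerical observation in [4].
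2. The value $1$ is a sharp threshold. Above it, one backward inertial term gives a superpolynomial rate, while the optimal error without inertia remains $1/(n+1)$.
3. For self-adjoint nonnegative $K$, explicit algorithms with preassigned coefficients attain the optimal deterministic rate in the total number $N$ of evaluations, up to a factor $\log^2N$.

The fast schedules control only the final iterate, and we have proved their rates for (1.4), not for the coupled iteration (1.3). They assume exact arithmetic and have large constants, and the schedule in Theorem 3.1(iv) uses very long steps. We do not know whether the exponents $1/4$ and $1/2$ in Theorem 3.1 are optimal, or whether the logarithms in Theorem 5.1 can be removed.
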